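# A Knapsack Dichotomy for Constrained Optimization in Graphical Models with Evidence

Claude

*Autonomous unpublished manuscript*

## Abstract

The constrained most probable explanation (CMPE) problem asks for the best assignment under one graphical model, subject to budgets on its weight under $m$ others. We classify its additive approximability by the type of potentials allowed. The classification covers every finite domain, every fixed $m$ and every finite family of rational-valued log-potentials, when instances may contain evidence.

There are two cases. In the first, the local linear programming relaxation, whenever feasible, has an optimal solution with at most $m$ fractional variables, as it does for multiple choice knapsack. A polynomial time conditioning algorithm then has additive error at most $m\Delta$ in the objective and the budgets, where $\Delta$ bounds the influence of one variable. For $m=1$ its output is feasible. In the second case, unless P = NP, error $n^{1-\delta}\Delta$ on $n$ variables is unattainable in polynomial time for every $\delta>0$. It is decidable which case holds. We also show that, under the Exponential Time Hypothesis, *exact* CMPE with unary weights has no P versus NP-hard dichotomy.

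## 1 Introduction

Suppose we have several log-linear models over the same variables. We want an assignment of maximum weight under the first whose weight under each of the others stays within a budget. Rouhani, Rahman and Gogate [1] introduced the one-budget version as the *constrained most probable explanation* (CMPE) problem, and reduced several explanation and robustness queries to it. Their algorithm conditions on a $k$-separator, which leaves small components and hence a multiple choice knapsack problem (MCKP). Its polynomial time guarantees require a separator of bounded size. Later work developed upper bounds [2] and bi-objective solvers [3].

This leaves open whether knapsack structure is one of many reasons for CMPE to be easy, or the only one. We study the question on unrestricted graphs, where tractability must come from the potentials.

Without budgets, the corresponding question is settled. Thapper and Živný [4] proved that every family of finite-valued potentials is either solved by the local linear programming (LP) relaxation or is NP-hard. Budgets change the answer: minimum cut is easy, but minimum bisection is not. Bulatov and Marx [7] classified satisfiability of hard constraints with prescribed cardinalities. Their setting has no objective, and its global constraints are sums of unary terms.

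We prove a dichotomy for any fixed number $m$ of budgets, each of which may contain interactions. We assume that log-potentials are finite and that instances may contain evidence. The dividing line is a familiar property of MCKP, whose LP relaxation has an optimal solution that splits at most one bin [8]. **Either the LP relaxation always has an optimal solution with at most $m$ fractional variables, or CMPE is hard even with additive error $n^{1-\delta}$ times the influence of a variable.** For $m=0$ this is the dividing line of [4], which our proof uses.

Bounds on the number of fractional variables are classical for separable problems, through the Shapley–Folkman lemma [9, 10]. Multi-budget rounding is also known for particular structures such as matroids [11]. Our potentials may interact on an arbitrary hypergraph, so the usual dimension count is unavailable. We instead identify one combinatorial obstruction, which we call a *trap*, and show that any trap encodes the clique problem. When there is no trap and the unconstrained relaxations are exact, a topological covering argument gives the bound. That argument uses Eckmann's method for spaces with means [12]. Related contractibility theorems for constraint satisfaction appear in [13, 14].

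Finally, we explain why the dichotomy is stated with an additive error. We give two potentials on a three-element domain for which exact CMPE with unary weights is solvable in quasi-polynomial time, but not in polynomial time unless FPT = W[1].

## 2 Preliminaries and Notation

Fix a finite domain $D$ and an integer $m\ge0$. Vectors have coordinates $0,\dots,m$ and are compared coordinatewise. We write $\lambda>0$ when every coordinate of $\lambda$ is positive.

A *potential* is a function $\varphi:D^r\to\mathbb Q^{m+1}$, and a *family* $\Gamma$ is a finite set of potentials. A *$\Gamma$-model* is a sum

$$H(\mathbf x)=\sum_t w_t\,\varphi_t(\mathbf x_t),\qquad \mathbf x\in D^n,\quad w_t\ge0,\quad \varphi_t\in\Gamma .$$

Each entry of the argument list $\mathbf x_t$ is a variable or a constant from $D$, and variables may repeat. The constants represent evidence. Weights are real in structural statements and rational in computational ones. Given $H$ and budgets $q_1,\dots,q_m$, the CMPE problem is

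$$\min_{\mathbf x} H_0(\mathbf x)\quad\text{s.t.}\quad H_j(\mathbf x)\le q_j,\quad j=1,\dots,m. \tag{1}$$

The problem of [1], with log-potentials from sets $\mathcal F_1$ and $\mathcal F_2$, corresponds to $\Gamma=\{(-f,0):f\in\mathcal F_1\}\cup\{(0,g):g\in\mathcal F_2\}$. Vector values also let us require that the models share parameters.

Let $\operatorname{osc}\varphi=\max_{\mathbf a,\mathbf b}\|\varphi(\mathbf a)-\varphi(\mathbf b)\|_\infty$. The *influence bound* of $H$ is

$$\Delta=\max_v\sum_{t:\ x_v\text{ occurs in }\mathbf x_t}w_t\operatorname{osc}\varphi_t .$$

An *LP point* $\tau$ consists of a distribution on $D$ for each variable and a distribution $\tau_t$ on assignments to the distinct variables of each term, with matching single-variable marginals. Put $H(\tau)=\sum_t w_t\,\mathbb E_{\tau_t}\varphi_t$. The *LP relaxation* of (1) optimizes over LP points. Every distribution $\mu$ on $D^n$ gives an LP point, with $H(\mu)=\mathbb E_\mu H$.

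### 2.1 Knapsack-like Families

A product distribution $\mu=\prod_v\mu_v$ is *$m$-split* if $\sum_v(|\operatorname{supp}\mu_v|-1)\le m$. In particular, all but at most $m$ of its variables are deterministic.

**Definition 2.1.** The family $\Gamma$ is *knapsack-like* if, for every $\Gamma$-model $H$ and every LP point $\tau$, some $m$-split product distribution $\mu$ satisfies $H(\mu)\le H(\tau)$.

If every potential is a sum of unary functions, then $\Gamma$ is knapsack-like. Indeed, $H(\tau)$ then depends only on the single-variable marginals. A basic optimal solution of an LP with $n$ normalization constraints and $m$ budgets has at most $n+m$ positive entries. This is the MCKP case.

### 2.2 The Unconstrained Dichotomy

Let $\Phi$ be a finite set of rational-valued functions on $D$. A *symmetric fractional polymorphism* of arity $k$ is a distribution $\omega$ on symmetric operations $g:D^k\to D$ such that

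$$\mathbb E_{g\sim\omega}f\big(g(\mathbf a^1,\dots,\mathbf a^k)\big)\le\frac1k\sum_{i=1}^k f(\mathbf a^i) \tag{2}$$

for all $f\in\Phi$ and all argument tuples $\mathbf a^i$. Here $g$ acts position by position.

**Fact 2.2** ([4, Theorems 4 and 6], [5, Theorem 5], arXiv numbering). *The following are equivalent:*

- *The LP relaxation gives the exact minimum of every nonnegatively weighted sum of functions from $\Phi$.*
- *$\Phi$ has a symmetric fractional polymorphism of arity 2.*
- *$\Phi$ has one of every arity $k\ge2$.*

*If these conditions fail, minimization is NP-hard. This holds already with unit weights when terms may repeat (see [6]).*

Let $\Gamma_\lambda$ be the finite set of functions obtained from the functions $\lambda\cdot\varphi$, $\varphi\in\Gamma$, by substituting constants and identifying arguments. We call $\Gamma$ *LP-tight* if $\Gamma_\lambda$ satisfies the conditions of Fact 2.2 for every rational $\lambda>0$.

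## 3 The Dichotomy and Its Applications

**Definition 3.1.** Let $H$ be a $\Gamma$-model, let $\lambda>0$, and let $O$ be the set of minimizers of $\lambda\cdot H$. Join two members of $O$ if they differ in one variable. The connected components are the *phases*.

For $\nu\in\mathbb R^{m+1}$, the triple $(H,\lambda,\nu)$ is a *trap* if some phase contains no maximizer of $\nu\cdot H$ over $O$. The trap is *rational* if $\lambda$, $\nu$ and the weights of $H$ are rational.

**Theorem 1 (Characterization).** *For every family $\Gamma$ as in Section 2, the following are equivalent, and it is decidable whether they hold.*

1. *$\Gamma$ is knapsack-like.*
2. *$\Gamma$ is LP-tight and has no trap.*
3. *$\Gamma$ is LP-tight and has no rational trap.*
4. *$\Gamma$ is LP-tight and has no trap on at most $2|D|^2$ variables.*

**Theorem 2 (Dichotomy).** *Fix a family $\Gamma$ as in Section 2, and allow evidence in instances.*

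*(a) If $\Gamma$ is knapsack-like, a deterministic polynomial time algorithm either correctly reports that (1) is infeasible, or returns $\mathbf x$ with*

$$H_0(\mathbf x)\le \mathrm{LP}+m\Delta,\qquad H_j(\mathbf x)\le q_j+m\Delta\quad(1\le j\le m).$$

*Here $\mathrm{LP}$ is the optimum of the relaxation, a lower bound on the optimum of (1). If $m=1$, the output also satisfies $H_1(\mathbf x)\le q_1$.*

*(b) Otherwise, fix $\delta\in(0,1)$. Unless P = NP, no polynomial time algorithm, given a $\Gamma$-model $H$ on $n$ variables and $\mathbf q\in\mathbb Q^{m+1}$, distinguishes these two cases:*

- *some $\mathbf x$ has $H(\mathbf x)\le\mathbf q$;*
- *no $\mathbf x$ has $H(\mathbf x)\le\mathbf q+n^{1-\delta}\Delta\mathbf 1$.*

*This holds even for integer weights written in unary.*

We give three applications before the proofs.

### 3.1 Subset-Sum Type Problems

The nearest assignment problem reduces to CMPE with two identical models [1], so that $\Gamma=\{(-f,f):f\in\mathcal F\}$. Such a family has no trap. If $\lambda_0\ne\lambda_1$, then $H$ is constant on $O$. If $\lambda_0=\lambda_1$, then $O=D^n$ is a single phase.

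Thus $\Gamma$ is knapsack-like exactly when the LP relaxation is exact for both the most and the least probable explanation, given evidence. This holds if all $f\in\mathcal F$ are nondecreasing in some total order on $D$, because one assignment then optimizes every term. Knapsack-like families can therefore contain interactions of any arity.

### 3.2 Unrestricted Unary Potentials

Suppose $m\ge1$ and $\Gamma$ contains $\pm\mathbf 1[x=a]\,\mathbf e_j$ for all $a$ and $j$. Then $\Gamma$ is knapsack-like if and only if every potential is a sum of unary functions.

One direction is in Section 2.1. For the other, fix all but two arguments of a potential that is not such a sum, so as to obtain $\psi$ with

$$\psi(a,a')+\psi(b,b')-\psi(a,b')-\psi(b,a')\ne0 .$$

After possibly exchanging $a'$ and $b'$, some $\lambda>0$ has negative inner product with this vector. Adding unary terms then makes $O=\{(a,a'),(b,b')\}$, which has two phases. A further unary term with values orthogonal to $\lambda$ makes $H$ differ on them. This gives a trap.

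### 3.3 Many Budgets Reduce to One

A family $\Gamma$ is knapsack-like if and only if every one-budget family $\{(\alpha\cdot\varphi,\beta\cdot\varphi):\varphi\in\Gamma\}$, with rational $\alpha,\beta>0$, is knapsack-like.

Together, these families have the same scalarizations as $\Gamma$, and their traps are traps of $\Gamma$. Conversely, a rational trap $(H,\lambda,\nu)$ of $\Gamma$ gives a trap for $\alpha=\lambda+\varepsilon\nu$ and $\beta=\lambda-\varepsilon\nu$, with $\varepsilon>0$ small and rational. Now apply Theorem 1.

## 4 Our Approach for Families without Traps

### 4.1 Optimal Sets with a Single Phase

For $O\subseteq D^n$, let $Z(O)$ be the space of product distributions supported in $O$, represented by their marginals. It is a finite polyhedral complex. Each box $\prod_vS_v\subseteq O$ contributes a product of simplices of dimension $\sum_v(|S_v|-1)$. The 1-skeleton is the graph of Definition 3.1, and the $m$-skeleton consists of the $m$-split distributions supported in $O$.

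**Proposition 1.** *Let $\Gamma$ be LP-tight, let $H$ be a $\Gamma$-model, and let $\lambda>0$ be rational. If the set $O$ of minimizers of $\lambda\cdot H$ is a single phase, then $Z=Z(O)$ is connected and all its homotopy groups are trivial.*

*Proof.* Connectedness is immediate. Fix $k\ge2$ and a symmetric fractional polymorphism $\omega$ of $\Gamma_\lambda$ of arity $k$.

Redefine every operation in the support of $\omega$ so that $g(a,\dots,a)=a$. This preserves (2). Given $f$ and $\mathbf a^1,\dots,\mathbf a^k$, substitute constants in $f$ at the positions where all $k$ tuples agree. The resulting function lies in $\Gamma_\lambda$, and the original inequality for it is the new inequality for $f$.

Choose any $g$ in the support. Summing (2) over the terms of $H$ shows that $g(\mathbf x^1,\dots,\mathbf x^k)\in O$ whenever all $\mathbf x^i\in O$. Define $\hat g:Z^k\to Z$ by sampling the $\mathbf x^i$ independently and taking the law of $g(\mathbf x^1,\dots,\mathbf x^k)$. This law is a product distribution, and $\hat g$ is continuous and symmetric.

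The support of $\hat g(\mu,\dots,\mu)$ contains that of $\mu$, so the two lie in a common cell. Linear interpolation of marginals is therefore a homotopy in $Z$ from the identity to $\mu\mapsto\hat g(\mu,\dots,\mu)$. It fixes point masses, and we take one of them as base point.

We now follow [12]. The map $\hat g$ induces a symmetric homomorphism $\hat g_*:\pi_j(Z)^k\to\pi_j(Z)$. Put $h(\alpha)=\hat g_*(\alpha,1,\dots,1)$. Then

$$\alpha=\hat g_*(\alpha,\dots,\alpha)=h(\alpha)^k .$$

The elements $h(\alpha)$ and $h(\beta)$ commute, because $(\alpha,1,\dots,1)$ and $(1,\beta,1,\dots,1)$ do. Hence $\pi_1(Z)$ is abelian. Since $k$ was arbitrary, every $\pi_j(Z)$ is divisible.

By the Hurewicz theorem [15], the first nontrivial homotopy group would be isomorphic to a homology group of the finite complex $Z$, and so finitely generated. But a finitely generated divisible abelian group is trivial. ∎

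### 4.2 Covering the Trade-off Surface

**Proposition 2.** *An LP-tight family with no rational trap is knapsack-like.*

*Proof.* Fix a $\Gamma$-model $H$ and an LP point $\tau$.

*Step 1: reduction to generic weights.* Let $U$ be the finite set of one-variable functions obtained from $\Gamma$ by substituting constants and identifying arguments. Call $a,b\in D$ *twins* if $u(a)=u(b)$ for all $u\in U$. Replacing the value of a variable by a twin changes no term of any $\Gamma$-model.

Add to $H$ a term $u(x_v)$ of weight zero for every $u\in U$ and every $v$. The point $\tau$ extends to these terms through its marginals. If $x_v$ and $y_v$ are not twins for some $v$, the equation $H(\mathbf x)=H(\mathbf y)$ confines the weight vector to a proper linear subspace. Call a weight vector *generic* if it is positive, rational and outside these finitely many subspaces.

Generic vectors are dense in the nonnegative orthant, and the set of $m$-split distributions is compact. It therefore suffices to treat generic weights and pass to a limit. For generic weights, each nonempty fiber $H^{-1}(\mathbf p)$ is a product of twin classes. In particular, it is connected by single-variable changes.

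*Step 2: reduction to a bounded face.* Let

$$Q=\operatorname{conv}H(D^n)+\mathbb R_{\ge0}^{m+1}.$$

We have $H(\tau)\in Q$. Otherwise separation gives $\lambda\ge0$ with $\lambda\cdot H(\tau)<\min_{\mathbf x}\lambda\cdot H(\mathbf x)$. A small perturbation makes $\lambda$ positive and rational, which contradicts LP-tightness.

Among the points of $Q$ below $H(\tau)$, choose $\mathbf p$ with least coordinate sum. Let $\Psi$ be the face of $Q$ that contains $\mathbf p$ in its relative interior. This face is bounded. A recession direction $\mathbf r\ne0$ of $\Psi$ would be nonnegative, and $\mathbf p-\varepsilon\mathbf r\in\Psi$ would have smaller sum. In particular, $\dim\Psi\le m$.

*Step 3: each face has one phase.* For a nonempty face $F$ of $\Psi$, let $O_F=\{\mathbf x:H(\mathbf x)\in F\}$. Since $F$ is a bounded face of the rational polyhedron $Q$, it is exposed by a rational $\lambda>0$. Thus $O_F$ is the set of minimizers of $\lambda\cdot H$.

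Choose a vertex $\mathbf p'$ of $F$ and a rational $\nu$ that is maximized over $F$ only at $\mathbf p'$. There is no rational trap, so every phase of $O_F$ meets $H^{-1}(\mathbf p')$. This fiber is connected, so $O_F$ is a single phase. Proposition 1 applies to $Z(O_F)$.

*Step 4: covering the face.* We construct a continuous map $\sigma$ on $\Psi$ that sends each face $F$ into the $(\dim F)$-skeleton of $Z(O_F)$. Send each vertex to a point mass in its fiber. Suppose $\sigma$ is defined on the boundary of $F$. That boundary maps into $Z(O_F)$, so Proposition 1 lets us extend $\sigma$ over $F$. Cellular approximation [15, Theorem 4.8] moves the extension into the required skeleton without changing it on the boundary.

The map $H\circ\sigma:\Psi\to\Psi$ sends each face into itself, since an average of points of $F$ lies in $F$. Any such map is onto. By induction on dimension, it covers the boundary. On the boundary, straight-line interpolation makes it homotopic to the identity. If it missed an interior point, radial projection from that point would make the identity of the boundary sphere null-homotopic, which is impossible.

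Hence $\mathbf p=H(\mu)$ for some $\mu$ in the image of $\sigma$. This $\mu$ is $m$-split, and $H(\mu)\le H(\tau)$. ∎

### 4.3 A Conditioning Algorithm

Proposition 2 only asserts that a good distribution exists. However, it also applies after any variables have been fixed, and this is enough to find a good assignment.

---

**Algorithm 1** CONDITION-CMPE$(H,q_1,\dots,q_m)$

1. Solve the LP relaxation. If it is infeasible, report that (1) is infeasible.
2. While more than $m$ variables are free, find a free variable $x_v$ and a value $a$ such that substituting $x_v=a$ leaves the relaxation feasible with the same optimum. Make the substitution.
3. Complete the assignment. If $m=1$, give the last variable a value that minimizes $H_1$. Otherwise use any values.

---

*Proof of Theorem 2(a).* The current model is always a $\Gamma$-model. By Definition 2.1, its relaxation has an $m$-split optimal solution. If more than $m$ variables are free, one of them is deterministic in that solution, and substituting its value preserves the solution. A substitution cannot lower the LP optimum. So step 2 always succeeds, and the algorithm solves $O(n^2|D|)$ linear programs in total.

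Let $\tau$ be an optimal LP point when the loop ends. Only terms containing one of the at most $m$ free variables can differ between $\tau$ and the output $\mathbf x$. Therefore $\|H(\mathbf x)-H(\tau)\|_\infty\le m\Delta$.

If $m=1$, then $\tau$ is a distribution on the values of one variable. Step 3 gives $H_1(\mathbf x)\le H_1(\tau)\le q_1$. ∎

## 5 Families with Traps

### 5.1 Networks Built from a Trap

Fix a trap $(H,\lambda,\nu)$ on $n_0$ variables, with optimal set $O$. Constants in $O(\cdot)$ notation depend only on the trap.

Let $P_A$ be a phase that contains no maximizer of $\nu\cdot H$ over $O$. Let $A$ maximize $\nu\cdot H$ within $P_A$. Define the *excess* and the *level* by

$$e(\mathbf x)=\lambda\cdot\big(H(\mathbf x)-H(A)\big)\ge0,\qquad \ell(\mathbf x)=\nu\cdot\big(H(\mathbf x)-H(A)\big).$$

For a phase $C$, put $\ell(C)=\max_{\mathbf x\in C}\ell(\mathbf x)$. Then $\ell(P_A)=0$, and some phase has positive level.

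For $S\subseteq[n_0]$, let $[\mathbf x,\mathbf y]_S$ agree with $\mathbf x$ on $S$ and with $\mathbf y$ elsewhere. Give the pair $\{\mathbf x,\mathbf y\}$ the length $\sum_Se([\mathbf x,\mathbf y]_S)$, and let $d$ be the resulting shortest-path distance on $D^{n_0}$.

A pair of length zero lies in one phase. Two members of $O$ that differ in at most one variable form a pair of length zero. Hence $d$ induces a metric on the set of phases.

**Encoding 5.1.** A *block* is a list of $n_0$ variables. Let $T=|D|^{n_0}$. The *link* from $\mathbf x$ to $\mathbf y$ is the $\Gamma$-model

$$\sum_{i=1}^T\ \sum_{S\subseteq[n_0]}H\big([\mathbf z^{i-1},\mathbf z^i]_S\big),\qquad \mathbf z^0=\mathbf x,\quad\mathbf z^T=\mathbf y,$$

where the intermediate blocks consist of new variables. A *network* with weight $K\ge1$ is a model

$$G=K\sum_{v=1}^NH(\mathbf x^v)+(\text{a sum of }s\ge1\text{ links}).$$

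Each link joins two of the main blocks $\mathbf x^v$, or joins the constant block $A$ to one of them.

The excess of a link or network is the weighted sum of $e$ over its copies of $H$. The excess of a network therefore equals $\lambda\cdot G-\kappa$ for a number $\kappa$ independent of the assignment. The excess of a link is at least $d(\mathbf x,\mathbf y)$. If $\mathbf x\in O$, equality is attained by padding a shortest path with copies of $\mathbf x$.

We specify a *target* by choosing a distribution on $O$ for each main block and a distribution on the assignments of each link. These choices need not be consistent with each other. Let $\mathbf q$ be the sum of their expected contributions to $G$. Let $\Lambda$ be the sum of the expected levels of the main blocks. Let $R=\lambda\cdot\mathbf q-\kappa$, which is the sum of the expected excesses of the links.

**Proposition 3.** *There is an integer $c\ge1$, depending only on the trap, with the following property. If a product distribution $\mu$ satisfies $G(\mu)\le\mathbf q+K^{-1}\mathbf 1$ for a target $\mathbf q$, then there are phases $C_1,\dots,C_N$ with*

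$$\sum_v\ell(C_v)\ge\Lambda-\frac{cs^2}K,\qquad \sum_{\text{links }uv}d(C_u,C_v)\le R+\frac{cs^2}K. \tag{3}$$

*In the second sum, the constant block has phase $P_A$.*

*Proof.* We have $R=O(s)$. Taking the inner product of the hypothesis with $\lambda$ shows that the expected excess $R_\mu$ under $\mu$ satisfies

$$0\le R_\mu\le R+O(1/K)=O(s). \tag{4}$$

The vector $\mathbf q+K^{-1}\mathbf 1-G(\mu)$ is nonnegative, and its inner product with $\lambda>0$ is $O(s)$. Hence $\|G(\mu)-\mathbf q\|_\infty=O(s)$. The links contribute $O(s)$ to each coordinate of $G(\mu)$ and of $\mathbf q$. Dividing by $K$ and taking the inner product with $\nu$ gives

$$\sum_v\mathbb E_\mu\,\ell(\mathbf x^v)\ge\Lambda-O(s/K). \tag{5}$$

The excess is bounded away from zero outside $O$, so (4) gives $\sum_v\varepsilon_v=O(s/K)$, where $\varepsilon_v=\Pr_\mu[\mathbf x^v\notin O]$.

Draw two independent samples of block $v$, and turn the first into the second one variable at a time. Since $\mu$ is a product distribution, all $n_0+1$ assignments along the way have the same law. With probability at least $1-(n_0+1)\varepsilon_v$ they all lie in $O$, and then the two samples lie in the same phase. Thus

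$$\max_C\Pr[\mathbf x^v\in C]\ \ge\ \sum_C\Pr[\mathbf x^v\in C]^2\ \ge\ 1-(n_0+1)\varepsilon_v .$$

Let $C_v$ attain the maximum. Then $\sum_v\Pr[\mathbf x^v\notin C_v]=O(s/K)$. Together with (5), this gives the first inequality in (3).

Each link $uv$ has expected excess at least $d(C_u,C_v)-O(s/K)$. Summing over the $s$ links and using (4) gives the second inequality. ∎

### 5.2 Proof of Theorem 1

The implication (2) ⇒ (3) is trivial, and (3) ⇒ (1) is Proposition 2.

**(1) ⇒ (2).** For $\lambda>0$, Definition 2.1 gives $\lambda\cdot H(\tau)\ge\lambda\cdot H(\mu)\ge\min_{\mathbf x}\lambda\cdot H(\mathbf x)$. So $\Gamma$ is LP-tight.

Suppose there is a trap, and choose $B\in O$ with $\ell(B)>0$. Take the network with one main block $\mathbf x$ and one link from $A$ to $\mathbf x$. Set $\mathbf x=B$ with probability $\varepsilon$ and $\mathbf x=A$ otherwise, filling the link optimally in both cases. This distribution gives an LP point, and also a target with $\Lambda=\varepsilon\ell(B)$ and $R=\varepsilon d(A,B)$.

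Fix $\varepsilon>0$ so that $R$ is less than every distance between distinct phases. Definition 2.1 supplies a product distribution to which Proposition 3 applies. For large $K$, (3) gives both $\ell(C_1)>0$ and $C_1=P_A$, a contradiction.

**(2) ⇔ (4).** We shrink a given trap. With $A$ and $B$ as above, give variable $v$ the *type* $(A_v,B_v)$. Create two new variables for each type that occurs. A *selection* $\pi$ maps each old variable to one of the two new variables of its type. Let $H'(\mathbf y)$ be the average of $H(\mathbf y\circ\pi)$ over all selections. This is a $\Gamma$-model on at most $2|D|^2$ variables.

Giving each new variable the first entry of its type yields an assignment $A'$ with $H'(A')=H(A)$. The second entries yield $B'$ with $H'(B')=H(B)$. It follows that $\mathbf y$ minimizes $\lambda\cdot H'$ exactly when the box $\{\mathbf y\circ\pi\}_\pi$ lies in $O$. Such a box lies within one phase.

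If two minimizers differ in one variable, their boxes intersect, as we see from a selection that avoids that variable. So throughout the phase of $A'$ the boxes lie in $P_A$. On that phase, $\nu\cdot H'\le\nu\cdot H(A)<\nu\cdot H'(B')$. Thus $(H',\lambda,\nu)$ is a trap.

**Decidability.** On a bounded number of variables there are finitely many possible terms and finitely many possible sets $O$. The existence of a small trap is therefore a first-order sentence over the reals.

By compactness, the set of real $\lambda$ for which some symmetric $\omega$ of arity 2 satisfies (2) on $\Gamma_\lambda$ is closed. For rational $\lambda$, such an $\omega$ can be taken rational. So LP-tightness is equivalent to the first-order sentence that such an $\omega$ exists for every real $\lambda>0$. Tarski's theorem now decides condition (4). ∎

### 5.3 Computational Complexity

We prove Theorem 2(b). By scaling, assume that the potentials are integer-valued. Consider the following *product gap problem*. The input is a $\Gamma$-model $G$ with integer weights, an integer vector $\mathbf q$ and an integer $K\ge1$, all written in unary. The two cases are:

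- **Yes:** some assignment has $G(\mathbf x)\le\mathbf q$.
- **No:** no product distribution has $G(\mu)\le\mathbf q+K^{-1}\mathbf 1$.

**Proposition 4.** *If $\Gamma$ is not knapsack-like, a polynomial time algorithm for the product gap problem implies P = NP.*

*Proof.* By Theorem 1, either $\Gamma$ is not LP-tight or it has a rational trap.

*Case 1: $\Gamma$ is not LP-tight.* By Fact 2.2, there is an integer vector $\lambda>0$ for which it is NP-hard to decide whether $\min\lambda\cdot G\le b$, given $G$ with unit weights and an integer $b$. The values of $G$ lie in a box containing polynomially many integer vectors. Query every $\mathbf q$ in this box with $\lambda\cdot\mathbf q\le b$, using $K=2\|\lambda\|_1$.

If the minimum is at most $b$, some query is a Yes instance. Otherwise every distribution has $\lambda\cdot G(\mu)\ge b+1$, and every query is a No instance.

*Case 2: $\Gamma$ has a rational trap.* Scale the trap so that $\lambda$, $\nu$ and the weights are integers. Then $\ell$ and $d$ are integer-valued. For a phase $C$, put $t(C)=d(P_A,C)$, and let

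$$\theta=\min\{t(C)/\ell(C):\ell(C)>0\}>0 .$$

Every phase satisfies $t(C)\ge\theta\ell(C)$. Call $C$ *tight* if equality holds. Among the tight phases other than $P_A$, choose $P_B$ with the least value of $t$, and call this value $t_*>0$. Choose $B\in P_B$ with $\ell(B)=\ell(P_B)=t_*/\theta$.

We reduce from the problem of deciding whether a regular graph has a $k$-clique, $k\ge2$. This is NP-hard, by complementation from independent set in cubic graphs [16]. Let the graph have $N$ vertices, degree $\rho$ and edge set $E$. A $k$-clique contains $\binom k2$ edges, has $k(\rho-k+1)$ edges leaving it, and is disjoint from the remaining edges. If one of these three counts is negative, reject.

Put $M=2t_*k\rho+1$. Build a network with one main block per vertex, $M$ links from $A$ to each main block, and one link in each direction for each edge. Take $K=2cs^2$.

Fix an optimal filling of a link for each pair of endpoints in $\{A,B\}^2$. If there is a $k$-clique, we can put $B$ on it and $A$ elsewhere, and use these fillings. The resulting vector $\mathbf q$ is determined by $N$, $k$ and the three edge counts. We can therefore compute $\mathbf q$ whether or not a clique exists. It is a target with

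$$\Lambda=k\ell(B),\qquad R=Mkt_*+2kt_*(\rho-k+1).$$

If a clique exists, we have a Yes instance.

Conversely, suppose we do not have a No instance. Proposition 3 gives phases $C_v$, with error terms $1/2$ in (3). All other quantities in (3) are integers, so the error terms can be dropped. Writing $t_v=t(C_v)$, we get

$$\sum_v\ell(C_v)\ge k\ell(B),\qquad M\sum_vt_v+2\sum_{uv\in E}d(C_u,C_v)\le R .$$

The second inequality and the choice of $M$ give $\sum_vt_v\le kt_*$. The first gives $\sum_vt_v\ge\theta\sum_v\ell(C_v)\ge kt_*$. Hence $\sum_vt_v=kt_*$, every $C_v$ is tight, and

$$\sum_{uv\in E}d(C_u,C_v)\le kt_*(\rho-k+1). \tag{6}$$

Let $S=\{v:t_v>0\}$. Tightness gives $t_v\ge t_*$ on $S$, so $1\le|S|\le k$. Vertices outside $S$ have phase $P_A$. Counting only the edges that leave $S$, we obtain

$$\sum_{uv\in E}d(C_u,C_v)\ \ge\ \sum_{v\in S}t_v\big(\rho-\deg_S(v)\big)\ \ge\ kt_*(\rho-k+1).$$

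By (6), equality holds throughout. This forces $\deg_S(v)=k-1$ for every $v\in S$. So $S$ is a $k$-clique. ∎

*Proof of Theorem 2(b).* Take an instance $(G,\mathbf q,K)$ of the product gap problem, with $n$ variables and influence bound $\Delta$. Make $L$ copies of each variable. Replace each term of weight $w$ on $j$ distinct variables by its $L^j$ versions on the copies, each of weight $w/L^j$.

The new model satisfies $G'(\mathbf y)=G(\mu_{\mathbf y})$, where $\mu_{\mathbf y}$ is the product of the empirical distributions of the copies. It has $n'=nL$ variables and influence bound $\Delta'=\Delta/L$.

In a Yes instance, copying a solution gives $G'(\mathbf y)\le\mathbf q$. In a No instance, no $\mathbf y$ has $G'(\mathbf y)\le\mathbf q+K^{-1}\mathbf 1$. Choose a polynomially bounded $L\ge\max\{1,(n\Delta K)^{1/\delta}\}$. Then

$$(n')^{1-\delta}\Delta'\le n\Delta L^{-\delta}\le K^{-1}.$$

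Finally, multiply the weights and $\mathbf q$ by $L^r$, where $r$ is the largest arity in $\Gamma$. The weights become polynomially bounded integers, and the gap scales with $\Delta'$. Proposition 4 completes the proof. ∎

## 6 Exact CMPE Can Have Intermediate Complexity

Let $D=\{0,1,2\}$ and $m=1$, and let $\Gamma$ consist of

$$u(x)=(-x,\ x),\qquad p(x,y)=(\mathbf 1[x=y=1],\ 0).$$

**Proposition 5.** *For this family, exact CMPE with integer weights in unary is solvable in time $N^{O(\log N)}$, where $N$ is the input length. It is not solvable in polynomial time unless FPT = W[1]. Under the Exponential Time Hypothesis, it is therefore neither in P nor NP-hard.*

*Proof.* Let $w_v$ be the total weight of the terms $u(x_v)$, and let $W=\sum_vw_v$. If the instance is feasible, take an optimal solution for which $S=\{v:x_v=1\}$ is smallest. We use a pigeonhole exchange, as in [17].

If $2^{|S|}>W+1$, two distinct subsets of $S$ have equal weight. Remove their intersection, and then set one to 0 and the other to 2. This preserves $\sum_vw_vx_v$, increases no $p$-term and shrinks $S$, a contradiction. So $|S|\le\log_2(W+1)$.

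Enumerate all sets $S$ of at most this size. Each determines all the $p$-terms. The remaining choice between 0 and 2 is a subset-sum problem, which dynamic programming solves in time polynomial in $N$.

For the lower bound, take a graph whose vertices are partitioned into classes $V_1,\dots,V_k$. Deciding whether it has an independent set with one vertex from each class is W[1]-hard with parameter $k$ [18]. Put $b=k+1$. Give each $v\in V_i$ the weight $w_v=b^k+b^{i-1}$, and add a term $p$ for each edge. Set

$$q_1=kb^k+\sum_{i=1}^kb^{i-1}.$$

A feasible assignment has $H_0\le-q_1$ exactly when $\sum_vw_vx_v=q_1$ and all $p$-terms vanish.

Let $z_i=\sum_{v\in V_i}x_v$. Since $q_1<(k+1)b^k$, the equation forces $\sum_iz_i\le k<b$. Uniqueness of base-$b$ expansions then gives $z_i=1$ for all $i$. These assignments are therefore exactly the indicator vectors of the required independent sets.

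The unary input length is $k^{O(k)}$ times a polynomial in the size of the graph, so a polynomial time algorithm would give FPT = W[1]. The Exponential Time Hypothesis rules out both that equality [18] and quasi-polynomial algorithms for NP-hard problems. ∎

## 7 Conclusion and Future Work

For finite families of rational-valued potentials, with evidence and a fixed number of budgets, we showed that CMPE can be approximated to within a few variables' influence exactly when its LP relaxation behaves like that of multiple choice knapsack, assuming P ≠ NP. One conditioning algorithm handles all such families. Beyond the hardness already present without budgets, every obstruction appears in a model with at most $2|D|^2$ variables.

Three questions remain open. First, both halves of the proof use evidence, and we have not classified instances that exclude it. Second, we do not treat zero probabilities, which correspond to infinite log-potentials. Third, we have not classified exact CMPE. In view of Proposition 5, the natural question there is whether every family is either strongly NP-hard or solvable in quasi-polynomial time with unary weights.

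## References

[1] S. Rouhani, T. Rahman and V. Gogate. A novel approach for constrained optimization in graphical models. *NeurIPS*, 2020.

[2] T. Rahman, S. Rouhani and V. Gogate. Novel upper bounds for the constrained most probable explanation task. *NeurIPS*, 2021.

[3] S. Buchet, D. Allouche, S. de Givry and T. Schiex. Bi-objective discrete graphical model optimization. *CPAIOR*, 2024.

[4] J. Thapper and S. Živný. The complexity of finite-valued CSPs. *Journal of the ACM*, 2016. arXiv:1210.2987.

[5] V. Kolmogorov, J. Thapper and S. Živný. The power of linear programming for general-valued CSPs. *SIAM Journal on Computing*, 2015. arXiv:1311.4219.

[6] A. Krokhin and S. Živný. The complexity of valued CSPs. *Dagstuhl Follow-Ups* 7, 2017.

[7] A. Bulatov and D. Marx. The complexity of global cardinality constraints. *Logical Methods in Computer Science*, 2010.

[8] P. Sinha and A. Zoltners. The multiple-choice knapsack problem. *Operations Research*, 1979.

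[9] R. Starr. Quasi-equilibria in markets with non-convex preferences. *Econometrica*, 1969.

[10] M. Udell and S. Boyd. Bounding duality gap for separable problems with linear constraints. arXiv:1410.4158.

[11] F. Grandoni and R. Zenklusen. Optimization with more than one budget. arXiv:1002.2147.

[12] B. Eckmann. Räume mit Mittelbildungen. *Commentarii Mathematici Helvetici*, 1954.

[13] B. Larose and L. Zádori. Finite posets and topological spaces in locally finite varieties. *Algebra Universalis*, 2005.

[14] S. Meyer and J. Opršal. A topological proof of the Hell–Nešetřil dichotomy. arXiv:2409.12627.

[15] A. Hatcher. *Algebraic Topology*. Cambridge University Press, 2002.

[16] M. Garey and D. Johnson. *Computers and Intractability*. Freeman, 1979.

[17] F. Eisenbrand and G. Shmonin. Carathéodory bounds for integer cones. *Operations Research Letters*, 2006.

[18] M. Cygan et al. *Parameterized Algorithms*. Springer, 2015.
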